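\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\eps}{\epsilon}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}

\title{The best accuracy of the barycentric formulae with simplified
Chebyshev weights at floating point nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how accurate the first barycentric formula with Salzer's simplified
weights can be when its $n+1$ nodes are arbitrary floating point numbers with
machine precision $\eps$. We measure the largest error which remains, in exact
arithmetic, when the formula is applied to a constant. Its least value has order
$n\eps^{3/4}$ for $n$ between constant multiples of $\eps^{-1/4}$ and $\eps^{-1/2}$.
More generally, for each fixed $J\ge2$ it has order $n\eps^{1-1/(2J)}$ for $n$
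between constant multiples of $\eps^{-1/(2J)}$ and $\eps^{-1/(2J-2)}$.
The nodes which attain these orders come from a dilation of $[-1,1]$.
If the end points must be $\pm1$ then, as $\eps\to0$, an error of order
$n^2\eps/\ln n$ is unavoidable for most $n$ with
$\eps^{-a}\le n=o(\eps^{-1/2})$, where $a>0$ is fixed. The same estimates hold for
the backward error of the second formula, viewed as a polynomial interpolant.
\end{abstract}

\section{Introduction}

Salzer \cite{SALZER} showed that polynomial interpolation at the Chebyshev points
of the second kind, $-\cos(k\pi/n)$, requires only the \emph{simplified weights}
\[
\gamma_0:=1/2,\qquad \gamma_n:=(-1)^n/2
\qquad\text{and}\qquad \gamma_k:=(-1)^k\ \text{ for }0<k<n.
\]
Given nodes $x_0<\dots<x_n$, put $R:=(x_n-x_0)/2$, $\ell(t):=\prod_k(t-x_k)$ and
$q(t):=\sum_k\gamma_k/(t-x_k)$. The first and second barycentric formulae with
these weights are
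\begin{equation}\label{formulae}
a(t;f):=\frac{(-1)^n2^{n-1}}{nR^n}\,\ell(t)\sum_{k=0}^n\frac{\gamma_kf_k}{t-x_k}
\qquad\text{and}\qquad
b(t;f):=\frac1{q(t)}\sum_{k=0}^n\frac{\gamma_kf_k}{t-x_k}.
\end{equation}
At the Chebyshev points of $[x_0,x_n]$ both are equal to the interpolating
polynomial. A computer has to use other nodes, and then they are not.

Mascarenhas \cite{MASC} proved that $b$ can still be evaluated in a backward stable
way. For $a$ he observed errors of order $n^2\eps$, and he explained them by
modelling the rounding errors in the nodes as independent random variables. This is
much worse than the $O(n\eps)$ backward error which Higham \cite{HIGHAM} established
for weights computed from the nodes themselves, at a quadratic cost. The last
section of \cite{MASC} asks for a treatment of the nodes which makes the first
formula with simplified weights stable. The cheapest treatment would be to select
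better floating point numbers. Nothing obliges us to round to nearest, to keep the
interval $[-1,1]$, or even to stay close to the Chebyshev points.

In this article we find out how much can be gained in this way. For $n$ between
constant multiples of $\eps^{-1/4}$ and $\eps^{-1/2}$ we construct nodes which reduce
the error from $n^2\eps$ to $n\eps^{3/4}$, and we prove that no floating point nodes
give a smaller order. For smaller $n$ the optimal error divided by $n\eps$ is a
staircase, with steps of height $\eps^{-1/6}$, $\eps^{-1/8}$, and so on. On every step
the error is at least a constant, depending on the step, times $n^{3/2}\eps$.
Therefore, no selection of floating point nodes recovers Higham's bound there.

The closest earlier work is due to Mascarenhas and Camargo. In \cite{MC_NODES} they
show that the relative mismatch between the simplified weights and the true weights
of the rounded Chebyshev points is $O(n^2\eps)$. In \cite{MC_BACK,MC_NODES} they
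also bound the errors of both formulae from below in terms of this mismatch, but the
fact that the mismatch is really of order $n^2\eps$ is taken from experiments.
Theorem~\ref{thmFixed} below proves such a statement for our measure of the error and
most $n$. The remedy proposed in \cite{MC_NODES} changes the way the nodes are stored,
and our lower bounds do not apply to it. Wu \cite{WU} considers a different effect of
perturbing the Chebyshev points, namely the growth of the Lebesgue constant. We
know of no previous lower bound which holds for all floating point nodes, and of no
previous choice of such nodes with a proven error $o(n^2\eps)$.

Section~\ref{secError} defines the error, Section~\ref{secBest} states the theorems
and explains them informally, and Section~\ref{secEnd} lists what remains open. The
proofs are in the appendix.

\section{The error caused by the nodes}\label{secError}

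Our floating point numbers are the numbers $m2^e$ with $m,e\in\Z$ and $|m|\le2^p$, and
$\eps:=2^{1-p}$. IEEE754 double precision corresponds to $p=53$. Exponents are
unrestricted, which only makes the lower bounds stronger.

Let $A(t):=a(t;1)$ be the result of applying the first formula to the constant $1$.
It is a polynomial of degree at most $n$, and it should be equal to $1$. Since a
constant factor in \eqref{formulae} is easy to correct, we define
\begin{equation}\label{defE}
E:=E(x_0,\dots,x_n):=\min_{\kappa\in\mathbb R}\ \max_{x_0\le t\le x_n}|\kappa A(t)-1|.
\end{equation}
The next lemma shows that $A$ governs both formulae for all data. In it, $I(t;f)$ is
the polynomial which interpolates $f_0,\dots,f_n$ at $x_0,\dots,x_n$.

\begin{lem}\label{lemMeaning}
For $n\ge2$ and any nodes, $A$ is positive in $[x_0,x_n]$ and
\begin{equation}\label{factor}
a(t;f)=A(t)\,b(t;f)=I\bigl(t;(A(x_k)f_k)_k\bigr).
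\end{equation}
Let $\beta$ be the least number such that, for every $f$ and every $t\in[x_0,x_n]$
which is not a node, $b(t;f)=I(t;\tilde f)$ for some $\tilde f$ with
$|\tilde f_k-f_k|\le\beta|f_k|$ for all $k$. Then
\[
\frac{E}{1+E}\le\beta\le\frac{2E}{1-E}.
\]
\end{lem}

Thus $A(t)-1$ is the relative discrepancy between the two formulae, whatever the data.
Moreover, a lower bound on $E$ limits the scope of Theorem~1 in \cite{MASC}. That
theorem gives a small backward error with respect to the rational function $b$,
whereas the backward error with respect to the polynomial $I$ is governed by $E$.

The number $E$ describes exact arithmetic. The rounding errors committed while
evaluating $a$ amount to further relative perturbations of order $n\eps$ in the data
\cite{HIGHAM}, which is less than the orders in our theorems. Restricting $t$ to
floating point numbers does not help either. If the nodes are floating point numbers
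and $x_0\le0\le x_n$, then every $t\in[x_0,x_n]$ is within $\eps R$ of a floating point
number in this interval. By Markov's inequality, the restriction multiplies the maximum
in \eqref{defE} by a factor of at least $1-n^2\eps$.

\section{The best floating point nodes}\label{secBest}

We begin with an informal argument. With $h:=\pi/n$, the distance from $-R$ to the $k$-th
Chebyshev point of $[-R,R]$ is
\begin{equation}\label{taylor}
R(1-\cos kh)=\frac{Rh^2}{2}\,k^2-\frac{Rh^4}{24}\,k^4+\cdots.
\end{equation}
An error of size $\eps$ in this node changes the nearby weights by a relative amount of
about $n^2\eps/k$, so the first nodes are the harmful ones. Suppose that we adjust $R$
until $Rh^2/2$ is a multiple of $\eps$. Then the first term of \eqref{taylor} needs no
rounding, and we can use it alone until the second term reaches $\eps$. This happens at
$k\approx n\eps^{1/4}$, and leaves an error of about $n\eps^{3/4}$. When $n$ is much
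smaller than $\eps^{-1/4}$ the coefficient of $k^4$ is much larger than $\eps$, and the
same parameter $R$ can adjust it too. The process stops at the first coefficient
which is smaller than $\eps$.

\subsection{Formal results regarding arbitrary nodes}

The first theorem makes no assumption about the position of the nodes or of their
interval. The second one shows that it is sharp.

\begin{thm}\label{thmLower}
For each integer $J\ge2$ there is a constant $C_J$ such that if
\[
C_J\,\eps^{-1/(2J)}\le n\le\eps^{-1/2}
\]
then all floating point nodes $x_0<\dots<x_n$ satisfy
$E\ge n\eps^{1-1/(2J)}/C_J$.
\end{thm}

\begin{thm}\label{thmUpper}
For each integer $J\ge2$ there is a constant $C_J$ such that if
\[
\eps^{-1/(2J)}\le n\le\eps^{-1/(2J-2)}/C_J
\]
then there are floating point nodes $-R=x_0<\dots<x_n=R$ with
\[
1\le R\le1+C_Jn^{2J-2}\eps,\qquad |x_k+R\cos(k\pi/n)|\le C_J\eps
\]
and
\[
\max_{-R\le t\le R}|A(t)-1|\le C_J\,n\eps^{1-1/(2J)}.
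\]
\end{thm}

Both theorems remain true when $C_J$ is increased, and together with
Lemma~\ref{lemMeaning} they give the staircase.

\begin{cor}\label{corStair}
If $J\ge2$ and $C_J\eps^{-1/(2J)}\le n\le\eps^{-1/(2J-2)}/C_J$ then the minima of $E$ and of
$\beta$ over all floating point nodes are equal to $n\eps^{1-1/(2J)}$, up to factors
which depend only on $J$.
\end{cor}

On the $J$-th step the optimal error goes from order $n^2\eps$ at the left end to order
$n^{2-1/J}\eps$ at the right end. Hence it jumps by a power of $n$ when $n$ crosses a
window of bounded ratio around $\eps^{-1/(2J)}$. At the left end of each step, rounding
to nearest is already optimal up to a constant factor.

The nodes in Theorem~\ref{thmUpper} are given by an explicit recursion, and the weights
remain the simplified ones. The price is that $f$ must be available in
$[-R,R]$.

\subsection{Nodes with end points $\pm1$}

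For most $n$ this price has to be paid. The second item below covers rounding to nearest
and the rounding procedure in \cite{MASC}.

\begin{thm}\label{thmFixed}
There is an absolute constant $c>0$ with the following property. Fix $0<a<1/2$ and
$0<\zeta<1$, and let $\eps\to0$ and $N\to\infty$ with $N\ge\eps^{-a}$ and $N^2\eps\to0$. For a
proportion at least $1-\zeta-o(1)$ of the degrees $n\in(N,2N]$:
\begin{itemize}
\item[(i)] All floating point nodes with $x_0=-1$ and $x_n=1$ satisfy
$E\ge c\,\zeta\,n^2\eps/\ln n$.
\item[(ii)] If also $|x_k+\cos(k\pi/n)|\le3\eps$ for all $k$, then
$c\,\zeta\,n^2\eps\le E\le n^2\eps/c$.
\end{itemize}
\end{thm}

\section{Conclusions and future work}\label{secEnd}

A careful choice of floating point nodes can improve the first formula with simplified
weights by a power of $n$, but in the ranges considered here it cannot make this formula
as accurate as the one with computed weights. To obtain such accuracy one has to change the weights
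or store the nodes in another format.

Our results concern orders of magnitude. We did not compute the constants $C_J$ or run
experiments, so we make no claim about the gain for a particular $n$ in double precision.
Future work could describe the transitions inside the windows between the steps, and decide
whether the logarithm in Theorem~\ref{thmFixed}(i) is needed.

\appendix
\section{Proofs}

\subsection{Notation and conventions}

We write $X\lesssim Y$, $Y\gtrsim X$ or $X=O(Y)$ when $|X|\le CY$ for a constant $C$ which
depends at most on $J$, and $X\asymp Y$ when $X\lesssim Y\lesssim X$. The constants are
absolute in the lemmas. We put $h:=\pi/n$ and $\lambda:=\ln n$, and $\|\cdot\|$ is the sup norm on
the real line. For functions and sequences,
\[
\nabla\phi(x):=\phi(x+1)-\phi(x-1).
\]
We describe the nodes by angles $0=\theta_0<\dots<\theta_n=\pi$ such that
$x_k=x_0+R(1-\cos\theta_k)$. We extend them to $k\in\Z$ by $\theta_{-k}=-\theta_k$ and
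$\theta_{k+2n}=\theta_k+2\pi$, and define
\[
\delta_k:=\theta_k-kh,\qquad g_k:=\theta_{k+2}-\theta_k,\qquad y_k:=1-\cos\theta_k.
\]
The sequence $\delta$ is odd and $2n$-periodic. If $x_0=-R$, $x_n=R$ and, for $0<k<n$,
\begin{equation}\label{defSigma}
x_k=-R\cos kh+Rh\,\sigma_k\sin kh\qquad\text{with }|\sigma_k|\le1/8,
\end{equation}
then the nodes are sorted and
\begin{equation}\label{invert}
\delta_k=h\sigma_k(1+O(\sigma_k)).
\end{equation}
Indeed, for $|\delta|\le h/4$ the derivative of $-\cos(kh+\delta)$ is
$(1+O(\delta/h))\sin kh$, and it is at least $\frac12\sin kh$.

Let $u(\theta)$ be the product of $2\sin((\theta-\theta_k)/2)$ over the even $k\in(-n,n]$, and let
$v(\theta)$ be the same product over the odd $k\in(-n,n]$. Each product has $n$ factors. Put
$t=x_0+R(1-\cos\theta)$. Pairing $k$ with $-k$ we obtain
\begin{equation}\label{GQ}
G:=uv=\frac{2^n\ell(t)}{R^{n+1}\sin\theta},\qquad
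Q:=\frac{u'}u-\frac{v'}v=\sum_{-n<k\le n}\frac{(-1)^k}2\cot\frac{\theta-\theta_k}2=R\sin\theta\;q(t).
\end{equation}
Therefore $A$ is a Wronskian:
\begin{equation}\label{wronskian}
u'v-uv'=GQ=(-1)^n\,2n\,A(t).
\end{equation}
With the optimal $\kappa$ in \eqref{defE}, we write $w(\theta):=\kappa A(t)=1+\omega(\theta)$ and
$z_k:=\ln w(\theta_k)$. Then $\omega$ is a trigonometric polynomial of degree at most $n$ with
$\|\omega\|=E$, and $|z_k|\le2E$ when $E\le1/2$.

\subsection{An overview of the proofs}

The first ingredient says that a small $E$ forces every second angle to be regularly spaced. It
gives no such information on consecutive angles, whose gaps may alternate.

\begin{lem}\label{lemGaps}
There is an absolute constant $c_0>0$ such that if $n\ge3$ and $E\lambda\le c_0$ then
\begin{itemize}
\item[(a)] $|g_k-2h|\lesssim hE\lambda$ and $|\delta_k|\lesssim|k|hE\lambda$ for all $k$,
\item[(b)] $|g_{k+1}-g_k|\lesssim hE$ for all $k$,
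\item[(c)] $|\theta_j/j-\theta_i/i|\lesssim hE\,(1+\ln(j/i))$ for $1\le i\le j$.
\end{itemize}
\end{lem}

The second ingredient is an exact relation between the gaps and the weights. Define
\[
s_{kj}:=\frac{\delta_k-\delta_j}{(k-j)h}>-1,\qquad B(s):=s-\ln(1+s)\ge0,
\]
\[
S_k:=\lim_{L\to\infty}\sum_{|j|\le L,\ j\ne k}s_{kj},\qquad D_k:=\sum_{j\in\Z,\ j\ne k}B(s_{kj}),
\]
and, for bounded sequences $\phi$,
\[
(\cL\phi)_k:=\sum_{d\ge1}\alpha_d\,(2\phi_k-\phi_{k+d}-\phi_{k-d}),\qquad
\alpha_d:=\int_0^\pi\frac{\sin s\;ds}{(s+(d-1)\pi)(s+d\pi)}.
\]

\begin{lem}\label{lemLinear}
For all nodes, the sequences $S$ and $D$ are well defined and $2n$-periodic, $S-D-z$ is constant, and
\begin{equation}\label{linear}
\nabla\delta=h\,\cL S=h\,\cL(z+D).
\end{equation}
\end{lem}

The operator $\cL$ is symmetric and annihilates constants. The integrand in $\alpha_d$ is a convex
function of $d$, and
\begin{equation}\label{alpha}
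0<\alpha_d\lesssim d^{-2}\ \text{ for }d\ge1,\qquad 0<\nabla^2\alpha_d\lesssim d^{-4}\ \text{ for }d\ge4.
\end{equation}
If $\phi_k=0$ for $|k|>2K$, $|\phi_k|\le\Phi$ and $|\phi_{k+1}-2\phi_k+\phi_{k-1}|\le\Phi/K^2$, then
\begin{equation}\label{boundL}
|(\cL\phi)_k|\lesssim\frac{\Phi K}{(K+|k|)^2}.
\end{equation}
For $|k|\le4K$ this follows from $|2\phi_k-\phi_{k+d}-\phi_{k-d}|\lesssim\Phi\min(1,d^2/K^2)$. For $|k|>4K$ the
sum has $O(K)$ nonzero terms, each of size $O(\Phi/k^2)$.

To prove Theorem~\ref{thmLower} we use Lemma~\ref{lemGaps} to show that a high order difference of the
first nodes is smaller than the spacing of the floating point numbers. It must then vanish, and this
contradicts \eqref{linear}. For $J\ge3$ the nonlinear term $D$ is negligible. For $J=2$ we cannot
neglect it, but its sign is favourable. Forcing differences to vanish is a standard device in the study of
integer points near a curve \cite{HUXLEY}, and a one-sided inequality similar to $D\ge0$ appears in
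Lemma~1 of \cite{MC_NODES}.

Theorem~\ref{thmUpper} relies on the following criterion.

\begin{lem}\label{lemSuff}
There is an absolute constant $c_1>0$ such that if $\mu\le c_1$, $|\delta_k|\le\mu h$ for all $k$, and
\begin{equation}\label{cotSum}
\Bigl|\sum_{-n<k\le n}\delta_k\cot\frac{\theta-kh}2\Bigr|\le\mu\qquad\text{whenever }\operatorname{Im}\theta=h,
\end{equation}
then $|A(t)-1|\lesssim\mu$ for $x_0\le t\le x_n$.
\end{lem}

We meet this criterion by adjusting $R$, in the spirit of the accurate tables in \cite{GAL}, and by
rounding the remaining nodes with error feedback, as in first order sigma-delta quantization \cite{DAUB}.

\subsection{Proof of Theorem \ref{thmLower}}

Once the case $J=2$ is proved, it implies the other cases for $n\ge C_2\eps^{-1/4}$. Hence, for $J\ge3$ we
may assume that $n\lesssim\eps^{-1/4}$. Suppose that
\[
E\le c\,n\eps^{1-1/(2J)}\qquad\text{and put}\qquad K:=\lceil n\eps^{1/(2J)}\rceil\ge C_J.
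\]
We take $c\le1$ small and $C_J$ large, and no implied constant depends on them. The hypothesis
gives $\eps\le C_J^{-2}$, so $\eps$ is as small as we wish. We have
\begin{equation}\label{sizes}
(Kh)^{2J}\asymp\eps,\qquad Kh^2E\lesssim c\,\eps,\qquad KE\lesssim1,\qquad E\lesssim\eps^{1/4}.
\end{equation}
In particular, $Kh$ and $E\lambda$ are small and Lemma~\ref{lemGaps} applies. We will show that
\begin{equation}\label{goal}
E\gtrsim K^{2J-1}h^{2J-2}.
\end{equation}
The right-hand side has order $n\eps^{1-1/(2J)}$, so \eqref{goal} is a contradiction for small $c$.

\medskip\noindent\textbf{The first nodes satisfy an exact recurrence.}
Reflecting the nodes or multiplying them by a power of two does not change $E$. Thus we may assume that
$-2<x_0\le-1$ and $|x_n|\le|x_0|$, so that $R\le|x_0|<2$. For $0\le k\le5K$ we have
$y_k\lesssim(Kh)^2$, hence $y_k\le1/2$ and $x_k=x_0+Ry_k\le-1/2$. These $x_k$ are multiples of $\eps/2$, and
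the $y_k$ are multiples of $\eps/(2R)>\eps/4$. Since $y_{-k}=y_k$, we conclude that
\begin{equation}\label{integrality}
\begin{array}{c}
\text{an integer combination of the $y_k$, $|k|\le5K$, vanishes}\\
\text{if its absolute value is at most $\eps/4$.}
\end{array}
\end{equation}
By Lemma~\ref{lemGaps}(b), $\theta_{j+2i}=\theta_j+ig_j+O(hE)$ for $0\le i\le2J$. For $|j|\le5K$ these angles are
$O(Kh)$, and so
\[
y_{j+2i}=1-\cos(\theta_j+ig_j)+O(Kh^2E).
\]
The difference of order $2J$ of the cosine with respect to $i$ is at most $g_j^{2J}$ in absolute value.
Taking $j=k-2J$ we find that, for $|k|\le4K$,
\[
|\nabla^{2J}y_k|\lesssim h^{2J}+Kh^2E\lesssim(C_J^{-2J}+c)\,\eps.
\]
Therefore, by \eqref{integrality},
\begin{equation}\label{recurrence}
\nabla^{2J}y_k=0\qquad\text{for }|k|\le4K.
\end{equation}
From now on $\eta(x):=\eta_0(x/K)$, where $\eta_0\ge0$ is a fixed even smooth function which is supported in
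$[-1,1]$ and has $\eta_0(0)>0$. We write $\eta_k=\eta(k)$, and likewise for other functions. Note that
$\sum_k\eta_k\asymp K$.

\medskip\noindent\textbf{The case $J\ge3$.}
Here $n^2E\lesssim\eps^{-3/4+5/6}=\eps^{1/12}$, so $n^2E\lambda^2$ is small. Lemma~\ref{lemGaps}(a) and periodicity give
$|\delta_k|\lesssim E\lambda$ for all $k$. Hence $|s_{kj}|\lesssim nE\lambda/|k-j|$ is small and
\[
0\le D_k\lesssim n^2E^2\lambda^2\lesssim E.
\]
The function $\chi:=\nabla^{2J}\eta$ is even and supported in $[-2K,2K]$, and $|\chi^{(i)}|\lesssim K^{-2J-i}$ for
$i\le2$. Summation by parts and \eqref{recurrence} yield $\sum_k\chi_ky_k=0$. We expand
$y_k=1-\cos kh+\delta_k\sin kh+O(\delta_k^2)$ and estimate the three resulting sums. First,
\begin{equation}\label{termOne}
\Bigl|\sum_k\chi_k(1-\cos kh)\Bigr|=(2\sin h)^{2J}\sum_k\eta_k\cos kh\gtrsim Kh^{2J}.
\end{equation}
Second, since $KE\lambda^2\lesssim1$,
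\begin{equation}\label{termTwo}
\sum_k|\chi_k|\,\delta_k^2\lesssim K^{1-2J}(KhE\lambda)^2\lesssim K^{2-2J}h^2E.
\end{equation}
For the third sum, let $\psi(x):=\chi(x)\sin xh$ and $\phi(x):=\sum_{i\ge0}\psi(x+1+2i)$, so that
$\psi=-\nabla\phi$. For $i\le2$ we have $|\psi^{(i)}|\lesssim hK^{1-2J-i}$, and hence $|\phi^{(i)}|\lesssim hK^{2-2J-i}$.
Since $\psi$ is odd, its sums over the even integers and over the odd integers vanish. It follows that
$\phi_k=0$ for integers $|k|>2K$. Equations \eqref{linear} and \eqref{boundL} now lead to
\begin{equation}\label{termThree}
\Bigl|\sum_k\psi_k\delta_k\Bigr|=\Bigl|\sum_k\phi_k\nabla\delta_k\Bigr|
=h\Bigl|\sum_k(\cL\phi)_k(z_k+D_k)\Bigr|\lesssim K^{2-2J}h^2E.
\end{equation}
Comparing \eqref{termOne} with \eqref{termTwo} and \eqref{termThree} we obtain \eqref{goal}.

\medskip\noindent\textbf{The case $J=2$.}
We first identify the initial nodes. Since $\theta_1=g_{-1}/2$, $\theta_2=g_0$ and $\theta_3=\theta_1+g_1$,
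Lemma~\ref{lemGaps}(b) shows that $\theta_k=k\theta_1+O(hE)$ for $k=2,3$. For these $k$ we get
$y_k-k^2y_1=O(h^4+h^2E)$, and by \eqref{integrality} this number is zero. The even sequence $y_k-k^2y_1$
thus vanishes for $|k|\le3$, and it satisfies the recurrence \eqref{recurrence}. Using this recurrence at
$k=0,1,2,\dots$ we conclude that $y_k=k^2y_1$ for $|k|\le4K$. In other words,
\begin{equation}\label{arcsin}
\theta_k=2\arcsin(\tau k)\quad\text{for }|k|\le4K,\qquad\text{where }\tau:=\sin(\theta_1/2)\asymp h.
\end{equation}

Let $\chi:=\nabla^2\eta$ and $m:=\cL\chi$. The sequence $m$ is even and $\sum_km_k=0$. For $|k|\ge2K$ we have
$m_k=-\sum_{|i|<K}\eta_i\nabla^2\alpha_{|k-i|}$. Therefore, by \eqref{alpha} and \eqref{boundL},
\begin{equation}\label{propM}
m_k\le0\ \text{ for }|k|\ge2K\qquad\text{and}\qquad|m_k|\lesssim\frac K{(K+|k|)^4}\ \text{ for all }k.
\end{equation}
The third derivative of $\arcsin$ is at least $1$, so \eqref{arcsin} gives
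$\nabla^3\delta_k=\nabla^3\theta_k\ge16\tau^3$ for $|k|\le K$. It follows from \eqref{linear} that
\begin{equation}\label{lowerT}
T:=\sum_km_kS_k=\frac1h\sum_k\chi_k\nabla\delta_k=\frac1h\sum_k\eta_k\nabla^3\delta_k\gtrsim Kh^2.
\end{equation}

To bound $T$ from above we compare the angles with the multiples of their local spacing
$\tilde h:=\theta_K/K\asymp h$. Put
\[
\tilde\delta_k:=\theta_k-k\tilde h,\qquad
\tilde s_{kj}:=\frac{\tilde\delta_k-\tilde\delta_j}{(k-j)\tilde h},\qquad
U_j:=\sum_{k\ne j}m_kB(\tilde s_{kj}).
\]
Since $1+\tilde s_{kj}=(h/\tilde h)(1+s_{kj})$, we have
\[
\ln(1+s_{kj})=(h/\tilde h)\,s_{kj}-B(\tilde s_{kj})+\text{constant}.
\]
We multiply this by $m_k$, sum over all $k\neq j$ and $|j|\le L$, and let $L\to\infty$. The constant is multiplied
by $-\sum_{|j|\le L}m_j$, which tends to zero. The sums over $j$ of $\ln(1+s_{kj})$ and of $s_{kj}$ tend to
$S_k-D_k=z_k+\text{constant}$ and to $S_k$. We may pass to the limit under the sum over $k$. Indeed, $D$ is
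bounded and $\delta$ is periodic with mean zero, so for fixed nodes these partial sums are bounded by a multiple
of $\ln(2+|k|)$, uniformly in $L$. The result is
\begin{equation}\label{identityT}
(h/\tilde h)\,T=\sum_km_kz_k+\lim_{L\to\infty}\sum_{|j|\le L}U_j.
\end{equation}
By \eqref{propM}, the first sum is $O(E/K^2)$. Also by \eqref{propM}, discarding terms with $|k|\ge2K$ does not
decrease $U_j$.

When $|j|\le4K$ we discard all those terms. In the remaining ones \eqref{arcsin} gives
$\tilde s_{kj}=O((Kh)^2)$. Hence $U_j\le C(Kh)^4/K^2$, for an absolute constant $C$.

When $|j|>4K$ we discard the terms with $|k|>|j|/2$. Let
\[
\mu_j:=\max_{1\le k\le|j|}\frac{|\tilde\delta_k|}{k\tilde h}.
\]
Lemma~\ref{lemGaps}(a) shows that $\mu_j\lesssim E\lambda$ is small. Using \eqref{arcsin} for $k\le K$ and
Lemma~\ref{lemGaps}(c) for $k\ge K$ we also get
\[
\mu_j\lesssim(Kh)^2+E\ln(|j|/K).
\]
For $|k|\le|j|/2$ and $-1\le x\le1$ consider
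\[
s(x):=\frac{\tilde\delta_j-x\tilde\delta_k}{(j-xk)\tilde h},\qquad\text{for which}\qquad
s'(x)=\frac{k\tilde\delta_j-j\tilde\delta_k}{(j-xk)^2\tilde h}.
\]
We have $s(\pm1)=\tilde s_{\pm k,j}$, $s(0)=\tilde s_{0j}$ and $|s^{(i)}(x)|\lesssim\mu_j|k/j|^i$ for $i\le2$. Since
$B'(s)=O(|s|)$ and $B''(s)=O(1)$ for small $s$, the second derivative of $B(s(x))$ is $O(\mu_j^2k^2/j^2)$, and
\[
B(\tilde s_{kj})+B(\tilde s_{-k,j})-2B(\tilde s_{0j})=O(\mu_j^2k^2/j^2).
\]
The sequence $m$ is even and $B(\tilde s_{0j})\lesssim\mu_j^2$. By \eqref{propM} and $\sum_km_k=0$ we have
$\sum_k|m_k|k^2\lesssim1$ and $|\sum_{|k|\le|j|/2}m_k|\lesssim K/|j|^3\le j^{-2}$. Therefore,
\[
U_j\le B(\tilde s_{0j})\sum_{|k|\le|j|/2}m_k+\frac{C\mu_j^2}{j^2}\sum_k|m_k|k^2\le\frac{C'\mu_j^2}{j^2}.
\]

Adding the bounds on the $U_j$, we see that the limit in \eqref{identityT} is at most a constant times
$((Kh)^4+E^2)/K$. With \eqref{lowerT} this yields
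\[
Kh^2\lesssim\frac E{K^2}+\frac{E^2}K+K^3h^4.
\]
The last term is $Kh^2(Kh)^2$ and can be absorbed by the left-hand side. The middle term is $O(E/K^2)$, by
\eqref{sizes}. Thus $E\gtrsim K^3h^2$, which is \eqref{goal}. \qed

\subsection{Proof of Theorem \ref{thmUpper}}

Put $K:=\lceil n\eps^{1/(2J)}\rceil$ and $\mu:=\eps/(Kh^2)\asymp n\eps^{1-1/(2J)}\le\eps^{1/4}$. For large $C_J$ the
hypothesis forces $\eps$ to be small, and then $Kh\asymp\eps^{1/(2J)}$ and $\mu\lambda$ are small. Moreover,
\begin{equation}\label{KJ}
K^J\lesssim n^J\eps^{1/2}\le n.
\end{equation}

\medskip\noindent\textbf{The choice of $R$.}
Let $\nu_j:=h^{2j}/(2j)!$, so that $\nu_0=1$ and $\nu_j/\nu_{j-1}\le h^2/2$. Start with $r=1/\eps$. For
$j=J-1,J-2,\dots,0$, in this order, increase $r$ by less than $1/\nu_j$ so as to make $r\nu_j$ equal to an
integer $M_j$. The increments which follow step $j\ge1$ add up to less than $2/\nu_{j-1}$. Therefore, with the final
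$r$, the number $R:=\eps r$ is a multiple of $\eps$ and
\[
0\le R-1\le2\eps/\nu_{J-1}\lesssim n^{2J-2}\eps,\qquad|R\nu_j-\eps M_j|\le\eps h^2\ \text{ for }1\le j<J.
\]
For large $C_J$ we have $R<2$, so all multiples of $\eps$ in $[-R,R]$ are floating point numbers.

\medskip\noindent\textbf{The first nodes.}
Define
\[
P(x):=\eps\sum_{j=1}^{J-1}(-1)^{j-1}M_jx^{2j}\qquad\text{and}\qquad
F(x):=\frac{P(x)-R(1-\cos xh)}{Rh\sin xh}.
\]
For complex $x$ with $|x|\le3K$, \eqref{KJ} and $(Kh)^{2J}\asymp\eps$ show that the numerator of $F$ is
\[
O\Bigl(\eps h^2\sum_{j=1}^{J-1}|x|^{2j}+|xh|^{2J}\Bigr)=O(\eps|x|^2/K^2),
\]
and its denominator has modulus $\gtrsim h^2|x|$. Thus $F$ is analytic in this disc, $F(0)=0$ and $|F|\lesssim\mu$.
By Cauchy's estimate, $|F'|\lesssim\mu/K$ in $[-2K,2K]$. For $0\le k\le K$ we take
\[
x_k:=-R+P(k)\in\eps\Z.
\]
In the notation of \eqref{defSigma}, this means that $\sigma_k=F(k)$.

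\medskip\noindent\textbf{The other nodes.}
Let $\sigma_k^*:=F(k)\min(1,2-k/K)$ for $0\le k\le2K$, and $\sigma^*_k:=0$ for $2K<k\le n/2$. For $K<k<n/2$ we
recursively choose $x_k\in\eps\Z$ in order to minimize the absolute value of
\[
\Sigma_k:=\sum_{i=1}^k(\sigma_i-\sigma_i^*),
\]
where $\sigma_i$ is defined by the equality in \eqref{defSigma}. Finally, we put $x_{n-k}:=-x_k$, and $x_{n/2}:=0$
if $n$ is even.

We have $\Sigma_k=0$ for $k\le K$. For $K<k<n/2$, as $x_k$ runs over $\eps\Z$ the number $\sigma_k$ runs over a
progression with step $\eps/(Rh\sin kh)\lesssim\eps/(kh^2)$. Hence
\[
|\Sigma_k|+|\sigma_k-\sigma_k^*|\lesssim\frac\eps{kh^2}\le\mu.
\]
It follows that $|\sigma_k|\lesssim\mu$ and $|x_k+R\cos kh|\lesssim\eps$ for $0<k<n$. By \eqref{invert}, the nodes are
sorted and $\delta_k=h\sigma_k+O(\mu^2h)$.

\medskip\noindent\textbf{The verification of \eqref{cotSum}.}
Since $\sigma_{n-k}=-\sigma_k$, we can extend $\sigma$ and $\sigma^*$ to odd $n$-periodic sequences, and the relation
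$\delta_k=h\sigma_k+O(\mu^2h)$ then holds for all $k$. The sum of $\sigma-\sigma^*$ over any interval of integers is
$O(\mu)$. The sequence $\sigma^*$ is $O(\mu)$, has increments $O(\mu/K)$, and has $O(K)$ nonzero terms per period.

Given $\theta$ with $\operatorname{Im}\theta=h$, let $j$ be an integer nearest to $\operatorname{Re}\theta/h$ and put
$c_d:=h\cot((\theta-(j+d)h)/2)$. For $|d|\le n$ we have
\[
|c_d|\lesssim\frac1{1+|d|}\qquad\text{and}\qquad|c_{d+1}-c_d|+|c_d+c_{-d}|\lesssim\frac1{1+d^2}.
\]
The sum in \eqref{cotSum} is $\sum_{-n<d\le n}\sigma_{j+d}\,c_d+O(\mu^2\lambda)$. The contribution of $\sigma-\sigma^*$
is $O(\mu)$, by summation by parts. The terms of $\sigma^*$ with $|d|>K$ contribute $O(K)\cdot O(\mu/K)$, and the others
contribute
\[
\sigma_j^*\sum_{|d|\le K}c_d+\sum_{|d|\le K}(\sigma^*_{j+d}-\sigma_j^*)\,c_d=O(\mu).
\]
Since $\mu\lambda\le1$, Lemma~\ref{lemSuff} applies with a constant multiple of $\mu$, and $|A-1|\lesssim\mu$. \qed

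\subsection{Proof of Theorem \ref{thmFixed}}

We first show that the numbers $F(n):=(2/\eps)(1-\cos(\pi/n))$, for $N<n\le2N$, become equidistributed modulo one.
We use van der Corput's estimate \cite[Theorem 5.13]{TITCH}: if $r\ge2$ and a real function $\varphi$ satisfies
$\Lambda\le|\varphi^{(r)}|\le C\Lambda$ in $[N,2N]$ then, with a constant depending only on $r$ and $C$,
\[
\sum_{N<n\le2N}e^{2\pi i\varphi(n)}=O\Bigl(N\Lambda^{1/(2^r-2)}+N^{1-2^{2-r}}\Lambda^{-1/(2^r-2)}\Bigr).
\]
Let $\varphi$ be a fixed nonzero integer multiple of $F$, and let $X:=1/(N^2\eps)$. Then $X\to\infty$ and
$X\le N^{1/a}$. For each fixed $r$ and large $N$ we can take $\Lambda$ of the order of $X/N^r$. If $X\le N^{3/2}$ then
$r=2$ gives the bound $O(X^{1/2}+NX^{-1/2})=o(N)$. Otherwise we choose $r\ge3$ with $N^{-3/2}<X/N^r\le N^{-1/2}$.
This $r$ is bounded in terms of $a$, and the bound is again $o(N)$ because $3/(2(2^r-2))<2^{2-r}$. Weyl's criterion
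gives the equidistribution. As $2/\eps$ is an integer, a proportion $1-\zeta-o(1)$ of the degrees satisfy
\[
\operatorname{dist}\bigl(\cos h,(\eps/2)\Z\bigr)\ge\zeta\eps/4.
\]
Consider such a degree and floating point nodes with end points $\pm1$. If $\theta_1\le2h$ then $x_1=-\cos\theta_1$ lies in
$[-1,-1/2]$ and is a multiple of $\eps/2$. Hence
\begin{equation}\label{deltaOne}
\zeta\eps\lesssim|\cos\theta_1-\cos h|\lesssim h|\delta_1|.
\end{equation}

Item (i) is clear if $E\lambda>c_0$, because $n^2\eps\le1$. Otherwise Lemma~\ref{lemGaps}(a) gives
$|\delta_1|\lesssim hE\lambda$, and $\theta_1\le g_0\le 3h$, while $\theta_1=g_{-1}/2\le2h$ for small $c_0$. Item (i) then
follows from \eqref{deltaOne}.

In item (ii), equation \eqref{invert} gives $|\delta_k|\lesssim n^2\eps\,h/\min(k,n-k)$ for $0<k<n$. By the
Cauchy--Schwarz inequality, the sum in \eqref{cotSum} is $O(n^2\eps)$, and Lemma~\ref{lemSuff} yields
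$E\lesssim n^2\eps$. Moreover, $|s_{kj}|\lesssim n^2\eps/|k-j|$, and so $D_k\lesssim(n^2\eps)^2$. Equation \eqref{linear} at
$k=0$ gives
\[
2|\delta_1|=h\,|(\cL(z+D))_0|\lesssim h\bigl(E+(n^2\eps)^2\bigr).
\]
By \eqref{deltaOne}, $\zeta n^2\eps\lesssim E+(n^2\eps)^2$. The last term is negligible because $n^2\eps\to0$. \qed

\subsection{Proofs of the lemmas}

\noindent\textbf{Proof of Lemma \ref{lemMeaning}.}
The first equality in \eqref{factor} is immediate. The second one holds because $a(\cdot;f)$ is a polynomial of
degree at most $n$ whose value at $x_k$ is $A(x_k)f_k$. The signs of $\gamma_k$ and $\ell'(x_k)$ show that $A(x_k)>0$.
By Lemma~4 of \cite{MASC}, $q$ has no zeros between consecutive nodes. Hence $A>0$ in $[x_0,x_n]$.

Let $A_-$ and $A_+$ be the extreme values of $A$ in this interval, so that $E=(A_+-A_-)/(A_++A_-)$. By
\eqref{factor} we can take $\tilde f_k=f_kA(x_k)/A(t)$, and this choice is forced when $f$ is a coordinate vector.
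Therefore $\beta=\max_{k,t}|A(x_k)/A(t)-1|$. This number is at most $A_+/A_--1=2E/(1-E)$. One of $A_\pm$ differs from
$A(x_0)$ by at least $(A_+-A_-)/2$, so $\beta\ge(A_+-A_-)/(2A_+)=E/(1+E)$. \qed

\medskip\noindent\textbf{Proof of Lemma \ref{lemGaps}.}
Let $V:=(-1)^n\kappa\,(u''v'-u'v'')/(2n)$. It is a real trigonometric polynomial of degree at most $n$. By
\eqref{wronskian}, $u$ satisfies
\begin{equation}\label{ode}
wu''-w'u'+Vu=0,\qquad\text{that is,}\qquad(u'/w)'+(V/w^2)\,u=0,
\end{equation}
and so does $v$. We first prove that $V$ is nearly constant.

The function $r:=u'/u$ is a sum of $n$ terms $\frac12\cot((\theta-\theta_k)/2)$. In the upper half plane it has negative
imaginary part, and it equals $-in/2$ plus a series in $e^{im\theta}$ with $m\ge1$. The Schwarz--Pick lemma gives
$|r'|\le n|r|$ on the line $\operatorname{Im}\theta=1/n$. On the same line, Bernstein's inequalities give
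$|\omega|\le eE$, $|\omega'|\le enE$ and $|V|\le e\|V\|$. Equation \eqref{ode} can be written as
\begin{equation}\label{riccati}
V+r'+r^2=\omega'r-\omega\,(r'+r^2).
\end{equation}
For small $E$ it implies that $|r|^2\lesssim n|r|+\|V\|$ on the line. Hence $|r|^2+|r'|\lesssim Y:=n^2+\|V\|$ there. Let $Z(x)$
be the value of either side of \eqref{riccati} at $x+i/n$. The right-hand side shows that $\|Z\|\lesssim EY$.

The function $r'+r^2$ has mean $-n^2/4$ and no negative frequencies. Comparing Fourier coefficients we get
$\hat V(0)-n^2/4=\hat Z(0)$ and $\hat V(-m)=e^{-m/n}\hat Z(-m)$ for $m\ge1$. Since $V$ is real,
\begin{equation}\label{formulaV}
V(x)-\frac{n^2}4=\operatorname{Re}\Bigl(\hat Z(0)+2\sum_{m\ge1}e^{-m/n}\hat Z(-m)e^{-imx}\Bigr).
\end{equation}
The sum is the convolution of $Z$ with $H(x):=1/(e^{1/n+ix}-1)$. Over a period, the $L^1$ norm of $H$ is $O(\lambda)$ and
that of $H'$ is $O(n)$. Thus $\|V-n^2/4\|\lesssim EY\lambda$, and for small $c_0$ this implies $Y\le2n^2$. Consequently, the
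function $\rho:=2\sqrt V/n$ is well defined and
\begin{equation}\label{rho}
\|\rho-1\|\lesssim E\lambda,\qquad\|\rho'\|\lesssim nE.
\end{equation}

The angles $\theta_k$ and $\theta_{k+2}$ are consecutive zeros of $u$ or of $v$. By Sturm's comparison theorem, if
$p_-\le1/w\le p_+$ and $0<q_-\le V/w^2\le q_+$ between them, then
\[
\pi\sqrt{p_-/q_+}\le g_k\le\pi\sqrt{p_+/q_-}.
\]
The first bound in \eqref{rho} now gives $g_k=2h(1+O(E\lambda))$. The rest of (a) follows from $\delta_0=0$,
$2\delta_1=g_{-1}-2h$ and $\delta_{k+2}-\delta_k=g_k-2h$. The interval $[\theta_k,\theta_{k+3}]$ has length $O(h)$, so $\rho$ varies by
$O(E)$ in it. Applying Sturm's theorem again, we find that both $g_k$ and $g_{k+1}$ are $2h(1+O(E))/\rho(\theta_k)$. This
proves (b), and it also shows that the integral of $\rho$ over $[\theta_k,\theta_{k+2}]$ is $2h(1+O(E))$. Adding these integrals for
$k=-j,-j+2,\dots,j-2$ we obtain
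\begin{equation}\label{means}
\theta_j/j=h(1+O(E))/\rho_j,
\end{equation}
where $\rho_j\asymp1$ is the mean of $\rho$ over $[-\theta_j,\theta_j]$.

To prove (c) we use two classical facts about bounded mean oscillation \cite[Chapter VI]{GARNETT}. The conjugate of a
bounded periodic function $\varphi$ has BMO norm $O(\|\varphi\|)$. The means of a function $\varphi$ over intervals
$\mathcal I\subset\mathcal I'$ differ by $O(\|\varphi\|_{\rm BMO}(1+\ln(|\mathcal I'|/|\mathcal I|)))$. The sum in \eqref{formulaV} is a linear
combination of a constant, a Poisson mean of $Z$ and its conjugate. Hence $\|V\|_{\rm BMO}\lesssim En^2$. Since $\rho$ is a
function of $V$ with Lipschitz constant $O(n^{-2})$, we have $\|\rho\|_{\rm BMO}\lesssim E$. Therefore
$|\rho_j-\rho_i|\lesssim E(1+\ln(j/i))$, and (c) follows from \eqref{means}. \qed

\medskip\noindent\textbf{Proof of Lemma \ref{lemLinear}.}
The series for $D_k$ converges because $\delta$ is bounded, and $D$ is periodic because $\delta$ is. Grouping the indices $j$
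modulo $2n$ and using the partial fraction expansion of the cotangent, we get
\begin{equation}\label{formulaS}
S_k=\frac12\sum_{d=1}^{2n-1}(\delta_k-\delta_{k-d})\cot\frac{dh}2,
\end{equation}
which is periodic too. By \eqref{wronskian}, $w(\theta_k)$ is a constant multiple of
\[
|G'(\theta_k)|=\prod_{d=1}^{2n-1}2\sin\frac{\theta_k-\theta_{k-d}}2.
\]
When $\delta=0$ this product is $2n$. Since $1+s_{kj}=(\theta_k-\theta_j)/((k-j)h)$, the product formula for the sine yields
\[
\ln\frac{|G'(\theta_k)|}{2n}=\lim_{L\to\infty}\sum_{|j|\le L,\ j\ne k}\ln(1+s_{kj})=S_k-D_k.
\]
Thus $S-D-z$ is constant.

It remains to show that $\nabla\delta=h\cL S$, with $S$ given by \eqref{formulaS}. This identity is linear in the periodic
sequence $\delta$, and it is trivial for constants. Consider $\delta_k=e^{i\xi k}$, with $\xi=mh$ and $0<m<2n$. The classical sum
\[
\sum_{d=1}^{2n-1}\cot(dh/2)\sin(dmh)=2n-2m
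\]
gives $hS_k=i(\pi-\xi)\delta_k$, whereas $\nabla\delta_k=2i\sin\xi\;\delta_k$. Hence it suffices to check that $\cL$ multiplies
$e^{i\xi k}$ by $\Gamma(\xi):=2\sin\xi/(\pi-\xi)$, with $\Gamma(\pi):=2$. The function $\Gamma$ is continuous in $[0,2\pi]$, symmetric about
$\pi$ and zero at the end points. For $d\ge1$, the substitution $s=\pi-\xi$ shows that
\[
\frac1\pi\int_0^\pi\Gamma(\xi)\cos d\xi\;d\xi
=\frac{2(-1)^d}\pi\int_0^\pi\frac{\sin s\cos ds}s\,ds
=\frac{(-1)^d}\pi\int_{(d-1)\pi}^{(d+1)\pi}\frac{\sin s}s\,ds=-\alpha_d,
\]
where in the last step we split the integral at $d\pi$ and translate both parts to $[0,\pi]$. The Fourier series of $\Gamma$
converges absolutely and $\Gamma(0)=0$. Therefore $\Gamma(\xi)=\sum_{d\ge1}\alpha_d(2-2\cos d\xi)$, as required. \qed

\medskip\noindent\textbf{Proof of Lemma \ref{lemSuff}.}
Let $G_0$ and $Q_0$ be the functions in \eqref{GQ} for $\delta=0$. Then $G_0=\pm2\sin n\theta$ and $G_0Q_0=(-1)^n2n$. On the line
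$\operatorname{Im}\theta=h$ we thus have $|Q_0|\ge n/\cosh\pi$, and also
\[
\sum_{-n<k\le n}\Bigl|\sin\frac{\theta-kh}2\Bigr|^{-2}\lesssim h^{-2}.
\]
Taylor's formula, $|\delta_k|\le\mu h$ and \eqref{cotSum} show that on this line
\[
\ln\frac G{G_0}=-\frac12\sum_{-n<k\le n}\delta_k\cot\frac{\theta-kh}2+O(\mu^2)=O(\mu)
\qquad\text{and}\qquad Q-Q_0=O(\mu/h).
\]
By \eqref{wronskian}, $A=GQ/(G_0Q_0)=1+O(\mu)$ there. As a function of $\theta$, $A$ is a real trigonometric polynomial, so the
same bound holds for $\operatorname{Im}\theta=-h$. The maximum principle in the periodic strip extends it to real $\theta$. \qed

\begin{thebibliography}{99}
\bibitem{DAUB} I. Daubechies and R. DeVore, 2003, Approximating a bandlimited function using very coarsely quantized
data: a family of stable sigma-delta modulators of arbitrary order, Ann. of Math. 158, 679--710.
\bibitem{GAL} S. Gal and B. Bachelis, 1991, An accurate elementary mathematical library for the IEEE floating point
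standard, ACM Trans. Math. Software 17, 26--45.
\bibitem{GARNETT} J. B. Garnett, 1981, \emph{Bounded Analytic Functions}, Academic Press, New York.
\bibitem{HIGHAM} N. J. Higham, 2004, The numerical stability of barycentric Lagrange interpolation,
IMA J. Numer. Anal. 24, 547--556.
\bibitem{HUXLEY} M. N. Huxley and P. Sargos, 1995, Points entiers au voisinage d'une courbe plane de classe $C^n$,
Acta Arith. 69, 359--366.
\bibitem{MASC} W. F. Mascarenhas, 2014, The stability of barycentric interpolation at the Chebyshev points of the second
kind, Numer. Math. 128, 265--300. We follow the numbering in arXiv:1309.7944.
\bibitem{MC_BACK} W. F. Mascarenhas and A. P. de Camargo, 2014, On the backward stability of the second barycentric
formula for interpolation, Dolomites Res. Notes Approx. 7, 1--12. arXiv:1310.2516.
\bibitem{MC_NODES} W. F. Mascarenhas and A. P. de Camargo, 2017, The effects of rounding errors in the nodes on
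barycentric interpolation, Numer. Math. 135, 113--141. We follow the numbering in arXiv:1309.7970.
\bibitem{SALZER} H. Salzer, 1972, Lagrangian interpolation at the Chebyshev points
$x_{n,\nu}\equiv\cos(\nu\pi/n)$, $\nu=0(1)n$; some unnoted advantages, Comput. J. 15, 156--159.
\bibitem{TITCH} E. C. Titchmarsh, 1986, \emph{The Theory of the Riemann Zeta-Function}, 2nd ed., Oxford University Press.
\bibitem{WU} H.-N. Wu, 2026, When do perturbed Chebyshev--Lobatto points remain Chebyshev?, arXiv:2606.23409.
\end{thebibliography}

\end{document}
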